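# ON UNIFORM CONVERGENCE AND THE EXACT ERROR OF LAVRENTIEV REGULARIZATION FOR STATE-CONSTRAINED PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lavrentiev regularization is studied for the distributed control of a semilinear heat equation with quadratic control cost, constant control bounds and a smooth upper state bound. The active set of the state constraint is assumed to be separated from the lateral boundary and from the almost active control constraints, and the state bound has to be compatible with the lower control bound. Local solutions of the regularized problems are considered that converge in $L^2$ at the known rate $\sqrt\lambda$. In one and two space dimensions, under a sign condition at the final time, they are shown to converge uniformly if and only if the limit control is continuous, and in one dimension this is always the case. The criterion fails from dimension five on. Moreover, under a second-order condition, the error is identified in every dimension as an explicit layer at the final time, up to $o(\sqrt\lambda)$ in $L^2$. This decides when the rate $\sqrt\lambda$ is attained.

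**Key words.** optimal control, semilinear parabolic equation, pointwise state constraints, Lavrentiev regularization, uniform convergence, boundary layer

## 1. Introduction.

In this paper, we study in which sense Lavrentiev regularization approximates the optimal controls of parabolic problems with pointwise state constraints. The method, due to Meyer, Rösch and Tröltzsch [12], replaces the constraint $y\le y_b$ by $\lambda u+y\le y_b$ with a small $\lambda>0$. Its purpose is to obtain Lagrange multipliers that are functions rather than measures.

The convergence theory is mainly an $L^2$-theory. For elliptic and abstract linear problems, we refer to Cherednichenko, Krumbiegel and Rösch [5] and to Lorenz and Rösch [11]. For semilinear parabolic equations, Neitzel and Tröltzsch [13] proved the rate $\sqrt\lambda$ under quadratic growth. At two places they need convergence of the controls in $L^\infty$: to treat growth conditions that hold only in an $L^\infty$-neighborhood, and to pass the separation of the active sets on to the regularized problems. They have to assume this convergence. One obstacle is that little is known about the limit. Casas, Mateos and Vexler [4] proved boundedness of the adjoint state for elliptic problems, and Christof and Vexler [6] obtained improved regularity for parabolic problems under a compatibility condition; see also the discussion by Casas, Mateos and Rösch [3]. To our knowledge, neither the uniform convergence nor the sharpness of the rate has been decided for distributed parabolic control.

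We treat both questions for the heat operator and a smooth upper state bound, under the separation and compatibility conditions of Assumption 2.2. First, we show in every dimension that the regularized problems inherit the separation, whether or not the controls converge uniformly.

Next, we prove that in dimensions $N\le 2$ the regularized controls do not overshoot the limit at any interior point, whatever the shape of the active set. Under a sign condition at the final time, uniform convergence is then equivalent to continuity of the limit, and it always holds for $N=1$ (Theorem 4.7). The equivalence holds in all dimensions if the active set has positive measure near each of its interior points in $Q$. For $N\ge5$, it fails in general, even for polynomial data. The cases $N=3,4$ with thin active sets remain open.

Finally, for all $N$ and under a coercivity condition, we compute the leading term of the error (Theorem 5.3). The rate $\sqrt\lambda$ is attained exactly if the state reaches its bound at the final time with positive speed on a set charged by the multiplier. In that case the convergence is not uniform.

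The optimality system is locally an obstacle problem for $\Delta^2-\partial_t^2$, which has no maximum principle. Our substitute is the observation that, for $N=2$, the half Laplacian in time turns the fundamental solution into a positive kernel. Three ideas come from the biharmonic obstacle problem: Frehse's difference quotients [8], his use of kernels with a sign [9], and the splitting of the Hessian into its trace and trace-free parts by Caffarelli and Friedman [1].

## 2. The optimal control problem and its regularization.

Let $\Omega\subset\mathbb R^N$ be a bounded domain with smooth boundary, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. We consider

$$(P)\qquad \text{Minimize }\int_Q \Big(\ell(x,t,y)+\frac12u^2\Big)\,dxdt$$

subject to

$$y_t-\Delta y+d(x,t,y)=u\ \text{ in }Q,\qquad \partial_ny=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=0,$$

$$u_a\le u\le u_b,\qquad y\le y_b\quad\text{in }Q.$$

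Any positive weight of the control cost can be absorbed in $\ell$. Problem $(P_\lambda)$ is obtained by replacing the last constraint by $\lambda u+y\le y_b$. Local solutions are understood in the sense of $L^\infty(Q)$.

ASSUMPTION 2.1. *The bounds $u_a<0<u_b$ are constants, $y_b\in C^4(\bar Q)$, $d\in C^2(\bar Q\times\mathbb R)$ and $d_y\ge0$. The function $\ell$ is measurable in $(x,t)$ and twice differentiable in $y$. For $y$ in bounded sets, $\ell,\ell_y,\ell_{yy}$ and $d_{yy}$ are bounded and Lipschitz in $y$, uniformly in $(x,t)$.*

We write $G$ for the control-to-state map, $\Pi$ for the projection onto $[u_a,u_b]$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and inner product of $L^2$. We put $H=\partial_t-\Delta$ and $H^*=-\partial_t-\Delta$. For $z=(x,t)$, let $|z|=\max(|x|,|t|^{1/2})$. Balls $B_r(z)$ and Hölder spaces refer to this distance. The constants $c,C>0$ never depend on $\lambda$.

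We fix a local solution $\bar u$ of $(P)$ with state $\bar y$ and define

$$\mathcal A=\{z\in\bar Q:\ \bar y(z)=y_b(z)\},\qquad g=Hy_b+d(\cdot,\bar y).$$

On the active set $\mathcal A$, the function $g$ is the control that would keep the state on its bound.

ASSUMPTION 2.2. *There are $\sigma>0$ and a relatively open set $U$ with $\mathcal A\subset U\subset\Omega\times(0,T]$ such that $u_a+\sigma\le\bar u\le u_b-\sigma$ a.e. in $U$. Moreover, $g>u_a$ on $\mathcal A$.*

The bounds on $\bar u$ express the separation condition of [13, Assumption 2.10]. If $y_b$ is a constant with $d(\cdot,y_b)\ge0$, then even $g\ge0$ on $\mathcal A$. We decrease $\sigma$ so that $g\ge u_a+\sigma$ on $\mathcal A$ and $u_a+\sigma<0<u_b-\sigma$.

ASSUMPTION 2.3. *For small $\lambda>0$, $u_\lambda$ is a local solution of $(P_\lambda)$, and $\|u_\lambda-\bar u\|\le C\sqrt\lambda$.*

Such solutions exist if $\bar u$ satisfies a linearized Slater condition and quadratic growth in an $L^q$-neighborhood with $N/2+1<q<\infty$, see [13, Theorems 4.10 and 4.11]. The Slater condition will be seen to follow from Assumption 2.2. Quadratic growth is automatic if $d$ is affine and $\ell$ is convex in $y$. **Assumptions 2.1–2.3 are in force throughout.** Everything below also holds along a sequence $\lambda\downarrow0$.

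The index $\lambda=0$ and the bar both refer to $(P)$. We set $y_\lambda=G(u_\lambda)$, $w_\lambda=y_b-y_\lambda$ and $g_\lambda=Hy_b+d(\cdot,y_\lambda)$, so that

$$Hw_\lambda=g_\lambda-u_\lambda. \tag{2.1}$$

As the controls are bounded, $y_\lambda\to\bar y$ and $g_\lambda\to g$ uniformly. With $v_\lambda=w_\lambda/\lambda$, the mixed constraint reads $u_\lambda\le v_\lambda$.

We use the standard $L^q$ and Schauder estimates [10] and the theory of adjoint equations with measure data [2]. We also need the local maximum principle [10]: if $\phi\ge0$ is continuous and $H\phi\le F$ or $H^*\phi\le F$ in $B_r(z)$ with a constant $F\ge 0$, then

$$\phi(z)\le Cr^{-N-2}\int_{B_r(z)}\phi+Cr^2F. \tag{2.2}$$

In particular, nonnegative continuous functions with $H^*\phi_\lambda\le C$ that tend to zero in $L^1$ do so locally uniformly.

## 3. Lagrange multipliers and separation of the active sets.

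We begin with a consequence of feasibility alone.

LEMMA 3.1. *For every $z_0\in\mathcal A$, we have $\liminf_{(z,\lambda)\to(z_0,0)}v_\lambda(z)\ge g(z_0)$. In particular, $v_\lambda\ge u_a+\sigma/2$ in $\bar Q$ for small $\lambda$.*

*Proof.* By (2.1) and feasibility, $\lambda Hv_\lambda+v_\lambda\ge g_\lambda$ and $v_\lambda\ge u_a$. Let $u_a<a<g(z_0)$. Take a smooth $0\le\eta\le1$ that equals one near $z_0$ and has compact support in $U\cap\{g>a\}$. For small $\lambda$, the function $\psi=u_a+(a-u_a)\eta$ satisfies $\lambda H\psi+\psi\le g_\lambda$ on $\operatorname{supp}\eta$. Testing with $(\psi-v_\lambda)_+$, which vanishes outside this set, gives $v_\lambda\ge\psi$.

The second assertion follows by compactness, since $v_\lambda\to\infty$ locally uniformly outside $\mathcal A$. □

THEOREM 3.2. *For small $\lambda>0$, the control $u_\lambda$ is continuous on $\bar Q$. There are $p_\lambda\in C(\bar Q)$ and $0\le\mu_\lambda\in L^\infty(Q)$, with $\mu_\lambda=0$ where $u_\lambda<v_\lambda$, such that*

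$$H^*p_\lambda=\mu_\lambda+f_\lambda,\quad \partial_np_\lambda=0,\quad p_\lambda(T)=0,\qquad u_\lambda=\Pi(-p_\lambda-\lambda\mu_\lambda), \tag{3.1}$$

*where $f_\lambda=\ell_y(\cdot,y_\lambda)-d_y(\cdot,y_\lambda)p_\lambda$. They satisfy*

$$\|p_\lambda\|_\infty+\lambda\|\mu_\lambda\|_\infty+\|\mu_\lambda\|_{L^1}\le C. \tag{3.2}$$

*In a fixed relatively open neighborhood $U'\subset U$ of $\mathcal A$,*

$$u_\lambda=-p_\lambda-\lambda\mu_\lambda=\min(v_\lambda,-p_\lambda)\in[u_a+\sigma/4,\ u_b-\sigma/4]. \tag{3.3}$$

*As $\lambda\downarrow 0$, $\mu_\lambda$ converges weakly-$*$ to a measure $\bar\mu$ supported in $\mathcal A$, and $p_\lambda\to\bar p$ in $L^1(Q)$ and locally uniformly in $\bar Q\setminus\mathcal A$. The limits satisfy (3.1) for $\lambda=0$, the part of $\bar\mu$ on $\{t=T\}$ being read as terminal value.*

*Proof.* (i) Let $\eta\ge0$ be smooth, compactly supported in $U$ and equal to one near $\mathcal A$. For small $\varepsilon>0$, the control $\hat u=\bar u-\varepsilon(H\eta+d_y(\cdot,\bar y)\eta)$ respects the control bounds, and $G'(\bar u)(\hat u-\bar u)=-\varepsilon\eta$. Hence, for some $\rho>0$ and all small $\lambda\ge0$,

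$$\lambda\hat u+y_\lambda+G'(u_\lambda)(\hat u-u_\lambda)\le y_b-\rho.$$

This Slater condition yields a nonnegative $\mu_\lambda\in L^\infty(Q)^*$ with $\langle\mu_\lambda,v_\lambda-u_\lambda\rangle=0$ and

$$(u_\lambda+p_\lambda,u-u_\lambda)+\lambda\langle\mu_\lambda,u-u_\lambda\rangle\ge0\qquad\text{for all }u_a\le u\le u_b. \tag{3.4}$$

Here $p_\lambda\in L^1(Q)$ is the adjoint state for the restriction of $\mu_\lambda$ to $C(\bar Q)$. The choice $u=\hat u$ gives $\rho\langle\mu_\lambda,1\rangle\le C$. Since $\mu_\lambda\ge0$, comparison gives $p_\lambda\ge-C$.

(ii) To see that $\mu_\lambda$ is a function, we argue in the spirit of Rösch and Tröltzsch [14]. By complementarity, $\mu_\lambda$ is concentrated on $\{u_\lambda\ge v_\lambda-\sigma/4\}$. For a measurable subset $D$ of this set, Lemma 3.1 permits $u=u_\lambda-\frac\sigma4\chi_D$ in (3.4). Thus

$$\lambda\langle\mu_\lambda,\chi_D\rangle\le-\int_D(u_\lambda+p_\lambda)\le C|D|.$$

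Therefore $\mu_\lambda$ is a function with $\lambda\mu_\lambda\le C$, and

$$p_\lambda\le-v_\lambda\le-u_a-\sigma/2\qquad\text{where }\mu_\lambda>0. \tag{3.5}$$

The maximum principle now gives $p_\lambda\le C$. This proves (3.1) and (3.2). By complementarity, $u_\lambda=\min(v_\lambda,\Pi(-p_\lambda))$, which is continuous.

(iii) Along a subsequence, $\mu_\lambda$ and $p_\lambda$ converge as asserted, by compactness and by Hölder estimates away from $\mathcal A$. Since $\lambda\mu_\lambda\to0$ in $L^1$, we obtain $\bar u=\Pi(-\bar p)$, hence $\bar p=-\bar u$ in $U$. This determines $\bar\mu$, so the whole family converges.

(iv) The functions $(p_\lambda+u_a+\sigma/2)_+$ and $(-p_\lambda-u_b+\sigma/2)_+$ vanish at $t=T$, and we extend them by zero to $t>T$. Both satisfy $H^*\phi\le C$, the first by (3.5) and the second by $\mu_\lambda\ge0$. They tend to zero in $L^1(U)$, hence locally uniformly in $U$. Together with Lemma 3.1, this gives (3.3). □

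By (3.3), the separation condition for $(P_\lambda)$ in [13, Assumption 4.5] is satisfied. In [13, Lemma 4.12] it was derived from uniform convergence, which we shall see can fail.

## 4. Uniform convergence.

### 4.1. Overshoot.

The following notion is meaningful whether or not $\bar u$ is continuous.

DEFINITION 4.1. *For $z_0\in\bar Q$, let $u^+(z_0)$ and $u^-(z_0)$ be the upper and lower limits of $u_\lambda(z)$ as $z\to z_0$ and $\lambda\downarrow0$. Let $\bar u^\pm(z_0)$ be the essential upper and lower limits of $\bar u$ at $z_0$. We say that there is no overshoot at $z_0$ if $u^\pm(z_0)=\bar u^\pm(z_0)$.*

Convergence in $L^2$ implies $u^-\le\bar u^-\le\bar u^+\le u^+$. Outside $\mathcal A$, the four values agree by Theorem 3.2.

LEMMA 4.2. *At every $z_0\in\mathcal A\cap Q$, we have $u^+=\bar u^+$ and $u^-\ge\min(\bar u^-,g)$. If $z_0=(x_0,T)\in\mathcal A$ and $g(z_0)\ge0$, then $u^\pm(z_0)=0$.*

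*Proof.* Let $z_0\in \mathcal A\cap Q$. For $a>\bar u^+(z_0)$, the functions $(-p_\lambda-a)_+$ satisfy $H^*\phi\le C$ and tend to zero in $L^1$ near $z_0$. For $a<\min(\bar u^-,g)(z_0)$, we have $v_\lambda>a$ near $z_0$, so by (3.5) the same is true of $(p_\lambda+a)_+$. Now apply (2.2) and (3.3).

In the second case, let $\varepsilon>0$. Near $z_0$ we have $v_\lambda>-\varepsilon$ for small $\lambda$. There, $(p_\lambda-\varepsilon)_+$ and $(-p_\lambda)_+$ are bounded, satisfy $H^*\phi\le C$ and vanish at $t=T$. They therefore lie below the barrier $C_\varepsilon(|x-x_0|^2+(2N+1)(T-t))$. By (3.3), $|u^\pm(z_0)|\le\varepsilon$. □

By (2.1), $\bar u=g$ a.e. on $\mathcal A$. Hence there is no overshoot at $z_0\in \mathcal A\cap Q$ if every neighborhood of $z_0$ meets $\mathcal A$ in a set of positive measure. We call such points *thick*. It remains to treat the others, for instance the points of an active curve or surface.

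### 4.2. A positive kernel.

Let $N=2$. Put $K(x,t)=(4\pi t)^{-1}e^{-|x|^2/4t}$ for $t>0$, $K=0$ for $t\le 0$, and $K^*(x,t)=K(x,-t)$. Define

$$\Gamma(x,t)=\frac12\lim_{R\to\infty}\Big(\int_{|t|}^RK(x,s)\,ds-\frac{\log R}{4\pi}\Big).$$

This function is smooth outside the origin, and $\Gamma(rx,r^2t)=\Gamma(x,t)-\frac1{4\pi}\log r$. Differentiation gives

$$\Gamma_t=\tfrac12(K^*-K),\qquad H\Gamma=K^*,\qquad D_x^2\Gamma=-\tfrac14(K+K^*)I+O(|x|^2|z|^{-4}). \tag{4.1}$$

For the last formula, note that $\Delta\Gamma=-\frac12(K+K^*)$ and that the trace-free part of $D_x^2K(x,s)$ is bounded by $|x|^2s^{-2}K$.

Let $P_s(t)=s/(\pi(s^2+t^2))$ be the Poisson kernel. We introduce

$$\Lambda_r\phi=\frac{P_{r^2}*_t\phi-\phi}{r^2}=\frac1\pi\int_0^\infty\frac{\delta_s^2\phi}{r^4+s^2}\,ds,\qquad k_r=-\Lambda_r\Gamma,$$

where $\delta^2_s\phi(x,t)=\phi(x,t+s)+\phi(x,t-s)-2\phi(x,t)$.

LEMMA 4.3. *For all $r>0$ and $z\ne0$,*

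$$c\,\frac{r^2+|x|^2}{(r+|z|)^4}+\frac c{r^2}\log_+\frac r{|z|}\ \le\ k_r(z)\ \le\ \frac C{|z|^2}.$$

*Proof.* Fix $x\ne0$. Then $\Gamma_t(x,\cdot)\in L^2(\mathbb R)$, and $-\partial_s(P_s*_t\Gamma)=P_s*_tk$, where $k$ is the Hilbert transform of $\Gamma_t$ in time. For $t\neq0$, the principal value of $\int_0^\infty(s^2-t^2)^{-1}ds$ vanishes. Hence

$$k(x,t)=\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{sK(x,s)}{s^2-t^2}\,ds=\frac1{4\pi^2}\int_0^\infty\frac{e^{-|x|^2/4s}-e^{-|x|^2/4|t|}}{s^2-t^2}\,ds.$$

The last integrand is nonnegative. The range $2|z|^2\le s\le3|z|^2$ alone gives $k\ge c|x|^2|z|^{-4}\ge cP_{|x|^2}(t)$. By the semigroup property,

$$k_r(z)=r^{-2}\int_0^{r^2}P_s*_tk\,ds\ \ge\ cr^{-2}\int_0^{r^2}P_{|x|^2+s}(t)\,ds\ \ge\ c\,\frac{r^2+|x|^2}{(r+|z|)^4}.$$

This extends to $x=0$ by continuity.

For the other bounds, we scale to $r=1$. If $|z|\le2$, then $k_1=-\frac1{4\pi}\log|z|+O(1)$. Together with $k_1\ge c$, this gives the logarithmic lower bound, and it also gives the upper bound. If $|z|\ge2$, then $-\delta_s^2\Gamma(z)\le Cs^2|z|^{-4}$ for $s\le|z|^2/2$, and $-\delta_s^2\Gamma(z)\le C(1+\log(s/|z|^2))$ for larger $s$. Integration yields $k_1\le C|z|^{-2}$. □

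### 4.3. Arbitrary active sets in one and two dimensions.

Let $N\le2$. We fix a point of $\mathcal A\cap Q$ and take it as the origin. The argument is local. For $N=1$, we regard all functions as constant in a second variable $x_2$, so we may work with $N=2$.

Let $S_\lambda=\operatorname{supp}\mu_\lambda$. Fix a small $\rho_0>0$ and a smooth $0\le\chi_0\le1$ with compact support in $U'\cap Q$ that equals one on $B_{4\rho_0}=B_{4\rho_0}(0)$. Testing (3.1) with bump functions and using (3.2), we find

$$(\chi_0\mu_\lambda)(B_r(z))\le Cr^2\qquad\text{for all } z,\ r>0\text{ and small }\lambda\ge0. \tag{4.2}$$

Suppose that $0\le m\le\chi_0\mu_\lambda$ is carried by a ball of radius $r$ and has mass at most $\delta r^2$. Then every ball of radius $\varrho$ has $m$-measure at most $C\sqrt\delta\,\varrho r$. Consequently, for $z$ in the concentric ball of radius $2r$,

$$\int\Big|\Gamma(z-z')+\frac{\log r}{4\pi}\Big|\,dm(z')\le C\sqrt\delta\,r^2. \tag{4.3}$$

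By a *cutoff* we mean a smooth $0\le\chi\le1$ with support in $B_{\rho_0}$ that equals one near the origin. Constants that depend on $\chi$ are written $C_\chi$.

LEMMA 4.4. *There are continuous functions $W_\lambda$ on $B_{\rho_0}$ with $W_0=\bar w$ and*

$$W_\lambda\ge-C\lambda\ \text{ in }B_{\rho_0},\qquad W_\lambda\le C\lambda\ \text{ on }S_\lambda\cap B_{\rho_0}, \tag{4.4}$$

*such that the following holds for every cutoff $\chi$. If $m_\lambda=\chi\mu_\lambda$ and $h_\lambda=\chi W_\lambda-\Gamma*m_\lambda$, then $h_\lambda\to h_0$ locally uniformly in $\mathbb R^3$, and $|h_\lambda|\le C\log(2+|z|)$. Near the origin, $h_\lambda$ is bounded in $C^{2+1/2}$ and $p_\lambda-K^**m_\lambda$ is bounded in $C^{1/2}$.*

*Proof.* Put $n_\lambda=\chi_0\mu_\lambda$ and $W_\lambda=w_\lambda-\lambda K*n_\lambda$. The function $p_\lambda-K^**n_\lambda$ is bounded in $L^1(B_{4\rho_0})$ and solves $H^*\phi=f_\lambda$ there. It is therefore bounded in $C^{1/2}(B_{3\rho_0})$. By (2.1), (3.3) and (4.1), $\tilde h_\lambda=W_\lambda-\Gamma*n_\lambda$ satisfies

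$$H\tilde h_\lambda=g_\lambda+p_\lambda-K^**n_\lambda .$$

Hence it is bounded in $C^{2+1/2}(B_{2\rho_0})$. By (4.2) and weak-$*$ convergence, $\Gamma*n_\lambda$ and $\Gamma*m_\lambda$ are continuous and converge locally uniformly. The potentials of $n_\lambda-m_\lambda$ are uniformly smooth near the origin. This proves everything except (4.4).

On $S_\lambda$ we have $W_\lambda\le w_\lambda=\lambda u_\lambda\le C\lambda$. For $\lambda>0$, the first formula in (4.1) gives

$$W_\lambda-2\lambda\partial_tW_\lambda=w_\lambda-\lambda(2\partial_t\tilde h_\lambda+K^**n_\lambda)\ge-C\lambda\quad\text{in }B_{2\rho_0}.$$

Integration in time yields $W_\lambda(x,t)\ge e^{-\rho_0^2/2\lambda}W_\lambda(x,t+\rho_0^2)-C\lambda\ge-C\lambda$ in $B_{\rho_0}$. □

Applying $\Lambda_r$ to the definition of $h_\lambda$, we obtain

$$k_r*m_\lambda+\Lambda_r(\chi W_\lambda)=\Lambda_rh_\lambda. \tag{4.5}$$

By (4.4), the second term is at least $-C\lambda/r^2$ on $S_\lambda$. Thus (4.5) bounds the positive potential $k_r*m_\lambda$ there. The next lemma shows what such a bound implies. We write $V_r(z)$ and $V_r^*(z)$ for the integrals of $K(z-\cdot)$ and $K^*(z-\cdot)$ with respect to $m_\lambda$ over the complement of $B_{2r}(z)$.

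LEMMA 4.5. *Suppose that $k_\varrho*m_\lambda(z)\le\delta$ for all $\varrho\ge r$. Then there is $\beta\in\mathbb R^2$ such that, for all $\zeta=(\xi,\tau)$ with $|\zeta|\le r$,*

$$\Gamma*m_\lambda(z+\zeta)-\Gamma*m_\lambda(z)=\beta\cdot\xi-\frac{V_r+V_r^*}8|\xi|^2+\frac{V_r^*-V_r}2\,\tau+O\big((\delta+\sqrt\delta)r^2\big).$$

*Proof.* By Lemma 4.3, $m_\lambda(B_\varrho(z))\le C\delta\varrho^2$ for $\varrho\ge r$. By (4.3), the mass in $B_{2r}(z)$ contributes $O(\sqrt\delta r^2)$. For $z'\notin B_{2r}(z)$, we expand $\Gamma(z-z'+\zeta)$ to parabolic order two. The remainder is $O(r^3|z-z'|^{-3})$, and its integral is $O(\delta r^2)$ by summation over dyadic shells. The terms of order two are given by (4.1). The error term there is at most $Ck_r(z-z')$ by Lemma 4.3, so it also contributes $O(\delta r^2)$. □

THEOREM 4.6. *If $N\le2$, there is no overshoot at any point of $Q$. If $N=1$, then $\bar u$ is continuous in $Q$.*

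*Proof.* By Lemma 4.2, it suffices to estimate $u^-(0)$ from below.

(i) *Choice of the cutoff.* Take any cutoff and evaluate (4.5) for $\lambda=0$ at the origin. The right-hand side is bounded uniformly in $r$. Both terms on the left are nonnegative, since $\bar w\ge0=\bar w(0)$. Letting $r\to0$, we find that

$$\int\chi\bar w(0,s)s^{-2}ds\qquad\text{and}\qquad\int|x|^2|z|^{-4}dm_0$$

are finite. The potential $K^**m_0$ is lower semicontinuous and essentially bounded near the origin, hence finite there. Lemma 4.5 with $\zeta=(0,r^2)$ and $\bar w\ge0$ gives $V_r(0)\le V_r^*(0)+C_\chi$ for small $r$. Thus $K*m_0(0)$ is finite, too. Since $|z|^{-2}\le C(K+K^*+|x|^2|z|^{-4})$, it follows that $\int|z|^{-2}dm_0<\infty$.

Given $0<\varepsilon<1$, we can therefore shrink the cutoff so that

$$\int|z|^{-2}dm_0+\int\chi\bar w(0,s)s^{-2}ds\le\varepsilon. \tag{4.6}$$

If $0\notin S_0$, we also arrange that $m_0=0$. From now on, $C$ is independent of $\varepsilon$, and $\omega$ stands for quantities that depend only on $\varepsilon$ and tend to zero with it.

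(ii) *Expansion at active points.* By (4.5), (4.6) and Lemma 4.3, $\Lambda_rh_0(0)\le C\varepsilon$ for all $r$. For $z$ near the origin, $|\delta_s^2h_\lambda(z)|\le C_\chi\min(s^{5/4},\log(2+s))$. By dominated convergence, $\Lambda_rh_\lambda(z)\to\Lambda_rh_0(0)$ as $(z,\lambda)\to0$, uniformly in $r$. So there is $\rho>0$ such that, for small $\lambda\ge0$,

$$k_r*m_\lambda(z)\le C\varepsilon\qquad\text{if }z\in S_\lambda\cap B_\rho,\quad r>0,\quad r^2\ge\lambda/\varepsilon. \tag{4.7}$$

This also holds for $\lambda=0$, $z=0$.

Let $A=D_x^2h_0(0)$. After decreasing $\rho$, we apply Lemma 4.5 and Taylor's formula for $h_\lambda$ at these points, with $r\le\rho$. This expands $W_\lambda(z+\zeta)-W_\lambda(z)$ for $|\zeta|\le r$, up to $O(\sqrt\varepsilon r^2)$. By (4.4), the difference is at least $-C\varepsilon r^2$. Taking $\zeta=(0,\pm r^2)$, we obtain

$$\partial_th_0(0)+\tfrac12(V_r^*-V_r)=O(\sqrt\varepsilon).$$

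For $\lambda=0$, $z=0$, both potentials are $O(\varepsilon)$ by (4.6). Hence $\partial_th_0(0)=O(\sqrt\varepsilon)$, and $V_r=V_r^*+O(\sqrt\varepsilon)$ at all points considered. The expansion becomes

$$W_\lambda(z+\zeta)-W_\lambda(z)=\beta\cdot\xi+\tfrac12\,\xi^\top\big(A-\tfrac12V_r^*(z)I\big)\xi+O(\sqrt\varepsilon r^2). \tag{4.8}$$

Let $J$ be twice the positive part of the smallest eigenvalue of $A$. Inserting $\zeta=(\pm r\xi_0,0)$ with an associated unit eigenvector $\xi_0$ and adding, we get

$$V_r^*(z)\le J+C\sqrt\varepsilon. \tag{4.9}$$

If $N=1$, then $\bar w$ vanishes on the $x_2$-axis, and (4.8) at the origin shows that $J\le C\sqrt\varepsilon$.

Let $L$ be the essential upper limit of $K^**m_0$ at the origin. In the next two steps, we show that

$$V_r^*(z)\le\min(J,L)+C\sqrt\varepsilon\qquad\text{for }z\in S_\lambda\cap B_\rho,\quad r=\sqrt{\lambda/\varepsilon}, \tag{4.10}$$

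if $\lambda>0$ is small.

(iii) *The case $0\in S_0$.* By (4.9), it is enough to exclude $J>L+C_1\sqrt\varepsilon$ for a large constant $C_1$. Assume this inequality. By lower semicontinuity, $K^**m_0\le L+\sqrt\varepsilon$ everywhere near the origin. There, for $\lambda=0$, the matrix in (4.8) is at least $\frac12(C_1-1)\sqrt\varepsilon\, I$. If $z$ and $z+\zeta$ are distinct points of $S_0$ near the origin, then (4.8) with $r=|\zeta|$ gives

$$0\le2\bar w(z+\zeta/2)-\bar w(z+\zeta)\le-\tfrac18(C_1-1)\sqrt\varepsilon|\xi|^2+C\sqrt\varepsilon|\zeta|^2.$$

For large $C_1$, this forces $|\xi|^2<|\tau|$. Thus $S_0$ is locally a graph over a subset of the time axis, and on this graph $K^*(z-z')\ge c/(t'-t)$ for $t'>t$.

Let $\nu$ be the time marginal of the restriction of $m_0$ to a small ball. It is nonzero, and it has no atoms by (4.2). Since $K^**m_0$ is bounded, $\iint|t-t'|^{-1}d\nu\, d\nu<\infty$. On the other hand, a partition into intervals and the Cauchy–Schwarz inequality show that $(\nu\otimes\nu)\{|t-t'|<s\}\ge cs$ for small $s$. So the integral diverges, a contradiction.

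(iv) *The case $0\notin S_0$.* Here $m_0=0$. We test the difference of the adjoint equations with $\chi$. By (3.2), (3.3) and Assumption 2.3, the mass of $m_\lambda$ is at most $C_\chi\sqrt\lambda$. By (4.3), $|\Gamma*m_\lambda|\le C_\chi\lambda^{1/4}\log(2+|z|)$.

At $z\in S_\lambda\cap B_\rho$, Lemma 4.4 also gives $-\delta_s^2(\Gamma*m_\lambda)\le C\lambda+C_\chi s^{5/4}$ for small $s$. We use this bound for $s\le\lambda^{1/8}$ and the previous one for larger $s$, and find

$$k_\varrho*m_\lambda(z)\le C\lambda\varrho^{-2}+C_\chi\lambda^{1/32}\qquad\text{for all }\varrho>0.$$

Hence $m_\lambda(B_\varrho(z))\le C\lambda+C_\chi\lambda^{1/32}\varrho^2$. As $K^*\le C|z|^{-2}$, summation over dyadic shells yields $V_r^*(z)\le C\varepsilon+C_\chi\lambda^{1/32}|\log\lambda|$. This proves (4.10).

(v) *The remaining scales.* Let $z$ and $r$ be as in (4.10). From (3.2), (4.7) and the logarithmic term in Lemma 4.3, we obtain

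$$m_\lambda(B_\varrho(z))\le C\min\Big(\frac{\varrho^4}\lambda,\ \frac\lambda{1+\log(2r/\varrho)}\Big),\qquad\varrho\le2r. \tag{4.11}$$

With $\varrho=s\sqrt\lambda$, this gives

$$K^**m_\lambda(z)-V_r^*(z)\le C\varepsilon+C\int_0^{2/\sqrt\varepsilon}\min\Big(s,\ \frac{s^{-3}}{1+\log(2/(s\sqrt\varepsilon))}\Big)ds=\omega,$$

by dominated convergence. Thus $K^**m_\lambda\le\min(J,L)+\omega$ on $S_\lambda\cap B_\rho$.

Consequently, $\phi=(K^**m_\lambda-\min(J,L)-\omega)_+$ satisfies $H^*\phi\le0$ in $B_\rho$. The mean of $K^**m_\lambda$ over $B_\rho$ tends to that of $K^**m_0$, which is at most $C\varepsilon$ by (4.6). By (2.2), $\phi\le C\varepsilon$ in $B_{\rho/2}$ for small $\lambda$. Let $a_0$ be the value at the origin of the continuous function $\bar p-K^**m_0$. In a neighborhood of the origin independent of $\lambda$, we have shown that

$$p_\lambda\le a:=a_0+\min(J,L)+\omega.$$

(vi) *Conclusion.* In that neighborhood, $\phi=(-v_\lambda-a)_+$ satisfies $\phi\le\lambda\mu_\lambda$ by (3.3) and $H\phi\le C/\lambda$ by (2.1). If $\phi(z)>0$, then $z\in S_\lambda$, and $m_\lambda(B_{\sqrt\lambda}(z))\le\omega\lambda$ by (4.11). For $z$ in a smaller neighborhood, estimate (2.2) with radius $s\sqrt\lambda$, $0<s\le1$, gives $\phi(z)\le C(\omega s^{-4}+s^2)$. Choosing $s=\omega^{1/6}$, we find $\phi\le C\omega^{1/3}$. By (3.3),

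$$u^-(0)\ge-a_0-\min(J,L)-\omega.$$

Since $\bar u=-\bar p$ near the origin, $\bar u^-(0)=-a_0-L$ and $\bar u^+(0)\le-a_0$. Letting $\varepsilon\to0$ proves $u^-(0)\ge\bar u^-(0)$. For $N=1$, we have $J\le C\sqrt\varepsilon$, and hence even $u^-(0)\ge\bar u^+(0)$. □

### 4.4. The convergence criterion.

We can now state our first main result.

THEOREM 4.7. *Let Assumptions 2.1–2.3 hold. Suppose that $N\le2$, or that all points of $\mathcal A\cap Q$ are thick. Then $u_\lambda\to\bar u$ locally uniformly on every open subset of $Q$ on which $\bar u$ is continuous. If, in addition, $g\ge0$ on $\mathcal A\cap\{t=T\}$, then*

$$\|u_\lambda-\bar u\|_\infty\to0\quad\Longleftrightarrow\quad\bar u\text{ is continuous in }Q,$$

*and for $N=1$ both statements hold.*

*Proof.* By Lemma 4.2 and Theorem 4.6, there is no overshoot in $Q$. Thus $u^+=u^-$ at the points of continuity, which gives the first assertion. Under the sign condition, $u^+=u^-$ also holds on $\bar Q\setminus Q$. If $\bar u$ is continuous in $Q$, uniform convergence then follows from the compactness of $\bar Q$. The converse holds because each $u_\lambda$ is continuous. □

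Some restriction on the dimension is necessary.

PROPOSITION 4.8. *For $N\ge5$, there is a convex problem with polynomial data that satisfies Assumptions 2.1–2.3, for which $\mathcal A\subset Q$ and $\bar u=T-t$, but $\liminf\|u_\lambda-\bar u\|_\infty>0$.*

*Proof.* Fix $z_0=(x_0,t_0)\in Q$ and take $\ell=-y$, $d=0$, $u_a=-2N$, $u_b=T+1$ and

$$y_b=Tt-t^2/2+|x-x_0|^2+(t-t_0)^2.$$

Then $\bar u=T-t$, $\bar\mu=0$, $\mathcal A=\{z_0\}$ and $g(z_0)>u_a$. The map $G$ is linear and positive. By (3.1) and (3.3),

$$0\le\bar u-u_\lambda\le G^*\mu_\lambda+\lambda\mu_\lambda,$$

with equality on the right in $U'$. Hence $\lambda\mu_\lambda\le\varepsilon:=\|u_\lambda-\bar u\|_\infty$. On the support of $\mu_\lambda$, we have $|x-x_0|^2\le\bar w\le w_\lambda\le\lambda T$.

By the Gaussian upper bound [7], the time integral of the Neumann heat kernel over $(0,T)$ is at most $C|x-x'|^{2-N}$. For $N\ge5$, the composition of two such kernels is at most $C|x-x'|^{4-N}$. Therefore

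$$\lambda(T-t_0-\varepsilon)\le w_\lambda(z_0)=G(\bar u-u_\lambda)(z_0)\le\frac{C\varepsilon}\lambda\int_{|x|^2\le\lambda T}\big(|x|^{4-N}+\lambda|x|^{2-N}\big)dx\le C\varepsilon\lambda .$$

This bounds $\varepsilon$ from below. □

## 5. The exact regularization error.

In this section, $N$ is arbitrary, and no sign condition is imposed at the final time.

### 5.1. Regularity and terminal values.

LEMMA 5.1. *The functions $p_\lambda$ and $u_\lambda$ are bounded in $L^2(0,T;H^1(\Omega))$, and $\Delta y_\lambda$ is bounded in $C([0,T];L^2(\Omega))$, for small $\lambda\geq 0$. Moreover, $\partial_t\bar p\in L^2_{loc}(U\cap Q)$.*

*Proof.* Let $\lambda>0$. Testing (3.1) with $p_\lambda$ and using (3.2) bounds $\|\nabla p_\lambda\|$. By (3.3), $M=\lambda\mu_\lambda$ equals $(-v_\lambda-p_\lambda)_+$. We test $Hv_\lambda=(g_\lambda-u_\lambda)/\lambda$ and (3.1) with $M$, and use $v_\lambda=-p_\lambda-M$ on $\{M>0\}$. By (3.2),

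$$-(\partial_tp_\lambda,M)-\tfrac12\|M(T)\|^2-(\nabla p_\lambda,\nabla M)-\|\nabla M\|^2=O(1),$$

$$-(\partial_tp_\lambda,M)+(\nabla p_\lambda,\nabla M)=O(1).$$

Subtraction bounds $\|\nabla M\|$, and hence $\|\nabla u_\lambda\|$. The bounds pass to $\lambda=0$. The assertion on $\Delta y_\lambda$ is the energy estimate for the Neumann heat equation with right-hand side in $L^2(0,T;H^1(\Omega))$.

For the last assertion, let $0\le\eta\in C_c^\infty(U\cap Q)$ and $\phi=\eta\bar w$. In $U\cap Q$ we have $H\bar w=g+\bar p$, and the third spatial derivatives of $\bar w$ are locally square integrable. Since $H^*H=\Delta^2-\partial_t^2$, it follows that $H^*H\phi=\eta\bar\mu+F$ with $F\in L^2$.

We test with $\delta_s^2\phi$, which is nonnegative on the support of $\eta\bar\mu$. With $\phi_s=\phi(\cdot,\cdot+s)-\phi$, we obtain

$$\|H\phi_s\|^2\le\|F\|\,\|\delta_s^2\phi\|\le s\|F\|\,\|\partial_t\phi_s\|\le s\|F\|\,\|H\phi_s\|.$$

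Thus $\partial_tH\phi\in L^2$, which proves the claim. □

By Duhamel's formula, $\bar p(t)$ differs from the heat evolution of $\bar\mu|_{\{t=T\}}$ by a term that tends to zero in $L^1(\Omega)$ as $t\uparrow T$. Since $\bar p$ is bounded,

$$\bar\mu|_{\{t=T\}}=\theta\,dx\qquad\text{with }0\le\theta\in L^\infty(\Omega),$$

and $\bar p(t)\to\theta$, $\bar u(t)\to-\theta$ in $L^2(\Omega)$. By Lemma 5.1 and (2.1), the terminal speed

$$b=\lim_{t\uparrow T}\partial_t(\bar y-y_b)(t)=-\Delta\bar w(T)-g(T)-\theta$$

exists in $L^2(\Omega)$. On $\{\theta>0\}$ we have $\bar w(T)=0$. Hence $0\le b=-g(T)-\theta$ a.e. on this set. In particular, $\theta=0$ under the sign condition of Theorem 4.7.

### 5.2. The terminal layer.

Where $\theta b>0$, we define $\tau^*(x)>0$ and the layer profile by

$$\cosh\tau^*=1+\frac\theta b,\qquad E^*(x,\tau)=-b(x)\big(1-e^{\tau-\tau^*(x)}\big)_+,\quad\tau\ge0.$$

Elsewhere we put $E^*=0$. Since $b^2\tau^*\le b^{3/2}\sqrt{2\theta}$, we have $E^*\in L^2(\Omega\times(0,\infty))$. We need the analogue for $(P)$ of the second-order condition [13, Assumption 5.1].

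ASSUMPTION 5.2. *With $\bar c=\ell_{yy}(\cdot,\bar y)-\bar p\,d_{yy}(\cdot,\bar y)$, there is $\kappa>0$ such that*

$$\mathcal B(h):=\|h\|^2+\int_Q\bar c\,(G'(\bar u)h)^2\ge\kappa\|h\|^2\qquad\text{for all }h\in L^2(Q).$$

THEOREM 5.3. *Under Assumptions 2.1–2.3 and 5.2,*

$$\Big\|u_\lambda-\bar u-E^*\Big(x,\frac{T-t}\lambda\Big)\Big\|=o(\sqrt\lambda).$$

*Consequently, $\liminf\|u_\lambda-\bar u\|_\infty\ge\|E^*\|_\infty$ and*

$$\lim_{\lambda\downarrow0}\frac{\|u_\lambda-\bar u\|^2}\lambda=\int_{\{\theta b>0\}}b^2\int_0^{\tau^*}(1-e^{-s})^2\,ds\,dx.$$

*Proof.* It suffices to argue along subsequences. Double integrals extend over $\Omega\times(0,\infty)$ unless indicated otherwise.

(i) *The basic inequality.* Adding the variational inequalities for $u_\lambda$ and $\bar u$ gives

$$\|u_\lambda-\bar u\|^2+(p_\lambda-\bar p+\lambda\mu_\lambda,u_\lambda-\bar u)\le0.$$

The state and adjoint equations and Taylor's formula yield

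$$(p_\lambda-\bar p,u_\lambda-\bar u)=\int(\bar w-w_\lambda)\,d(\mu_\lambda-\bar\mu)+\int_Qc_\lambda(y_\lambda-\bar y)^2,$$

where $c_\lambda\to\bar c$ in every $L^q$, $q<\infty$, by Theorem 3.2. We have $\|y_\lambda-\bar y\|_{L^q}\le C\sqrt\lambda$ for some $q>2$, and $y_\lambda-\bar y=G'(\bar u)(u_\lambda-\bar u)+o(\sqrt\lambda)$ in $L^2$. With complementarity, we arrive at

$$\frac{\mathcal B(u_\lambda-\bar u)}\lambda+\int_Q\Big(\frac{\bar w}\lambda-\bar u\Big)d\mu_\lambda+\int_Qv_\lambda\,d\bar\mu+\int_\Omega\theta\, v_\lambda(T)\le o(1). \tag{5.1}$$

Here $Q$ is open, so the terminal part of $\bar\mu$ appears only in the last integral.

(ii) *Weak limits in the layer.* We use the variable $\tau=(T-t)/\lambda$ and extend by zero. By Assumption 2.3 and (3.2), we may assume that $u_\lambda-\bar u\rightharpoonup E$ in $L^2(\Omega\times(0,\infty))$ and that $\lambda\mu_\lambda\to M\ge0$ weakly-$*$ in $L^\infty$. Testing (3.1) with smooth functions of $x$ shows that $p_\lambda$ has the weak limit $\int_0^\tau M$.

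Near $t=T$, the control bounds are inactive also outside $U'$, because $p_\lambda$ is small there. Hence $Y=\theta-\int_0^\tau M$ satisfies

$$Y+Y_\tau=E,\qquad Y(0)=\theta,\qquad Y_\tau\le0.$$

As $E\in L^2$, we have $Y(\tau)\to0$ in $L^2(\Omega)$ for $\tau\to\infty$. Thus $Y=\int_\tau^\infty M\ge0$, and $Y$, $M$, $E$ vanish where $\theta=0$.

(iii) *The integrals over $Q$.* Given $\delta>0$, choose $\psi\in C_c^\infty(U'\cap Q)$ with $0\le\psi\le1$ and $\int_Q(1-\psi)d\bar\mu\le\delta$. By Lemma 5.1, $\psi\bar p\in H^1(Q)$, and $\bar\mu=H^*\bar p-f_0$ belongs to $L^2(H^{-1})$ near the support of $\psi$. The weak convergence of $p_\lambda$ and $u_\lambda$ in $L^2(H^1)$ and (3.1) therefore imply

$$\int\psi\bar p\,d\mu_\lambda\to\langle\bar\mu,\psi\bar p\rangle,\qquad\int\psi u_\lambda\,d\bar\mu\to-\langle\bar\mu,\psi\bar p\rangle .$$

Since $\bar w\ge0$ and $v_\lambda\ge u_\lambda$, the parts of the two integrals weighted by $\psi$ have a sum with nonnegative lower limit.

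On $0<\tau<R$, we have $(\bar w-\bar w(T))/\lambda\to b\tau$ and $-\bar u\to\theta$ strongly in $L^2$. As $\bar w(T)\ge0$, this layer contributes at least $\iint_{\tau<R}(b\tau+\theta)M$ to the first integral in the limit.

In what remains, both integrands are at least $-C$, and the limit of the total mass is at most $2\delta+\int_\Omega Y(R)$. Letting $\delta\to0$ and $R\to\infty$, we obtain

$$\liminf\Big[\int_Q\Big(\frac{\bar w}\lambda-\bar u\Big)d\mu_\lambda+\int_Qv_\lambda\, d\bar\mu\Big]\ge\iint bY+\int_\Omega\theta^2. \tag{5.2}$$

(iv) *The terminal integral.* Put $Y^*=b\,(\cosh((\tau^*-\tau)_+)-1)$ where $\theta b>0$, and $Y^*=\theta e^{-\tau}$ elsewhere. Then

$$Y^*+Y^*_\tau=E^*,\qquad Y^*(0)=\theta,\qquad Y^*_\tau\le0,\qquad0\le Y^*\le\theta e^{-\tau}.$$

Feasibility gives

$$v_\lambda(T)\ge u_\lambda(T-\lambda\tau)+\int_0^\tau(\partial_tw_\lambda)(T-\lambda s)\,ds.$$

By Lemma 5.1, $\Delta w_\lambda(T-\lambda s)\rightharpoonup\Delta\bar w(T)$ in $L^2(\Omega)$. In view of (2.1), the right-hand side converges weakly to $E-\theta-b\tau-\int_0^\tau E$ on $0<\tau<R$. We multiply by $-Y_\tau^*$, integrate over $\Omega\times(0,R)$, and add the inequality $\int_\Omega Y^*(R)v_\lambda(T)\ge-Ce^{-R}$. For $R\to\infty$, this yields

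$$\liminf\int_\Omega\theta\, v_\lambda(T)\ge-\iint E^*E-\iint bY^*-\int_\Omega\theta^2. \tag{5.3}$$

(v) *Conclusion.* Let $Z=Y-Y^*$. By (5.1)–(5.3), $bY$ is integrable and

$$\limsup\lambda^{-1}\mathcal B(u_\lambda-\bar u)\le\iint E^*E-\iint bZ.$$

Set $E^*_\lambda(x,t)=E^*(x,(T-t)/\lambda)$. Then $E_\lambda^*/\sqrt\lambda\rightharpoonup0$ in $L^2(Q)$, so $\|G'(\bar u)E_\lambda^*\|=o(\sqrt\lambda)$ by compactness. Therefore

$$\limsup\lambda^{-1}\mathcal B(u_\lambda-\bar u-E^*_\lambda)\le-\iint E^*(E-E^*)-\iint bZ. \tag{5.4}$$

Only the set $\{\theta b>0\}$ contributes. There $E-E^*=Z+Z_\tau$, $Z(0)=0$, $E^*(\tau^*)=0$, and $E^*-E^*_\tau=-b$ for $\tau<\tau^*$. Integration by parts gives

$$\int_0^\infty E^*(E-E^*)\,d\tau=-b\int_0^{\tau^*}Z\,d\tau .$$

The right-hand side of (5.4) thus equals $-\int_{\{\theta b>0\}}b\int_{\tau^*}^\infty Y\le0$. Assumption 5.2 yields the first assertion. It says that the stretched errors converge to $E^*$ in $L^2$, and the other two assertions follow. □

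REMARK 5.4. *The layer occurs for smooth data in every dimension. Take $\ell=d=0$ and a nonzero $0\le\theta\in C_c^\infty(\Omega)$. Let $\bar p$ solve $H^*\bar p=0$, $\partial_n\bar p=0$, $\bar p(T)=\theta$, and put*

$$\bar u=-\bar p,\qquad y_b=G(\bar u)+\varphi(x)+T-t,$$

*where $\varphi\ge0$ is smooth, zero on $\operatorname{supp}\theta$ and positive on $\partial\Omega$. For sufficiently wide control bounds, $\bar u$ satisfies the optimality system of this convex problem, all our assumptions hold, and $b=1$.*

In this example, $\bar u$ is smooth on $\bar Q$, but the convergence is not uniform. Hence the sign condition in Theorem 4.7 cannot be omitted, even for $N=1$, and the rate $\sqrt\lambda$ of [13, Theorem 4.10] cannot be improved in general. Under the sign condition and Assumption 5.2, on the other hand, Theorem 5.3 gives the error $o(\sqrt\lambda)$ in every dimension.
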